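# Subsampled Gauss-Newton and Natural Gradient Methods Converge on Neural Networks Without Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Goldfarb proved that the semi-stochastic Levenberg-Marquardt versions of the Gauss-Newton and natural gradient methods drive the gradient to zero when the curvature matrices and the Hessian of the loss are uniformly bounded. Such global bounds already fail for logistic networks with one hidden layer. We remove both assumptions, without changing the algorithm or assuming bounded iterates. For sigmoidal networks with up to two hidden layers and inputs in general position, small mini-batches give $\liminf_t\|\nabla f(\theta_t)\|=0$ almost surely, at any width and from any starting point. The same holds at every depth if the middle layers also receive the input, or if their features do not degenerate. We also prove rates. Finally, examples show that the depth threshold is sharp for our class of activations, and that the exact Gauss-Newton method can fail on a network where the subsampled method succeeds.

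## 1 Introduction

Gauss-Newton (GN) and natural gradient (NG) methods become affordable for neural networks (NNs) when the curvature matrix $B_t$ is built from a small mini-batch and damped in the Levenberg-Marquardt (LM) manner [1, 2]. Ren and Goldfarb [1, Theorem 1] analyzed the semi-stochastic version, which uses the full gradient $g_t=\nabla f(\theta_t)$. They proved that $\|g_t\|\to0$ if $f$ is bounded below and

$$\|B_t\|\le\beta\ \text{ for all }t,\qquad \|\nabla^2f(\theta)\|\le\beta_1\ \text{ for all }\theta. \tag{1}$$

These bounds are not available for NNs. Consider least-squares regression with one hidden logistic layer. Give two hidden units zero incoming weights and biases, and outgoing weights $R$ and $-R$. The loss does not depend on $R$, and $\|\nabla f\|=O(R)$. However, the Hessian and every GN matrix have a diagonal entry equal to $R^2/16$, so both are unbounded on a single level set. Assuming bounded iterates is not a satisfactory remedy, since training trajectories can provably escape to infinity [3].

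### 1.1 Our Contributions

We analyze the algorithm of [1, Theorem 1] without (1).

1. With no bound on $B_t$ or $\nabla^2f$, we prove convergence in terms of a damped gradient norm (Theorem 1). The theorem of [1] is a special case.
2. Our main result, Theorem 2, concerns the ordinary gradient. At any depth, its blocks for the first layer, the last two layers and all layers with nondegenerate features tend to zero along a common subsequence. With at most two hidden layers, these blocks make up the whole gradient. All three architectures tested in [1] are of this kind.
3. We give high-probability rates (Theorem 3).
4. We show that the gradient can tend to infinity with three hidden layers, or with two hidden layers and no subsampling. We also show that $\liminf$ cannot be replaced by $\lim$ under our hypotheses (Theorem 4).

The key observation is that a subsampled curvature matrix, however large, has a null space that is determined by the mini-batch. For most mini-batches this null space captures a fixed fraction of a layer's gradient.

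### 1.2 Closely Related Work

Kanzow and Steck [4] analyze a similar regularized method, which has an additional rejection test. They need no Hessian bound, but they assume that $B_t$ is bounded. Conversely, Powell [5] and Toint [6] allow unbounded model matrices, up to the condition $\sum_t(1+\max_{k\le t}\|B_k\|)^{-1}=\infty$, while keeping a uniform smoothness assumption on $f$. See [7, 8, 9] for extensions and complexity bounds. With two hidden layers, the a priori estimate is only $\|B_t\|=O(t^2)$, which is outside this range. Diouane et al. [10] allow both norms in (1) to grow like $1+\|\nabla f\|$, a condition that the example above also violates. Analyses of GN and NG methods specific to NNs assume a Lipschitz gradient [11] or work with overparameterized networks near initialization [12, 13, 14].

We use three existing ideas. Dividing iterations into good and bad ones, and balancing them through the step-size update, comes from the theory of probabilistic models [15, 16, 17]; see [18] for LM methods. The proof of Theorem 1(b) adapts the classical passage from $\liminf$ to $\lim$ [19, Theorem 6.4.6]. The rank-one form of a layer's per-sample gradient was used for computation in [1, 20].

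## 2 Background

### 2.1 Feed-forward Neural Networks

A network with $L-1$ hidden layers maps $v^{(0)}=x\in\mathbb R^{m_0}$ to $\hat y=v^{(L)}$ through

$$h^{(l)}=W^{(l)}v^{(l-1)}+b^{(l)},\qquad v^{(l)}=\phi^{(l)}(h^{(l)}),\qquad \phi^{(l)}:\mathbb R^{m_l}\to\mathbb R^{m_l}.$$

We also allow a layer $l\ge2$ to have an additional trainable term $U^{(l)}x$ in $h^{(l)}$. Such layers, together with the first layer, are called *input-connected*.

We write $h^{(l)}=\Theta^{(l)}z^{(l)}$, where the matrix $\Theta^{(l)}$ holds the parameters of layer $l$. The *feature vector* $z^{(l)}$ is $\bar x=(x,1)$ for $l=1$. For $l\ge2$ it is $(v^{(l-1)},\bar x)$ if the layer is input-connected, and $(v^{(l-1)},1)$ otherwise.

The vector $\theta\in\mathbb R^n$ collects all parameters. Given inputs $x_1,\dots,x_N$ and losses $\mathcal L_i$, the objective is

$$f(\theta)=\frac1N\sum_{i=1}^N\mathcal L_i(\hat y_i(\theta)).$$

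The block of $g=\nabla f(\theta)$ that belongs to $\Theta^{(l)}$ is denoted by $g^{(l)}$ and is measured in the Frobenius norm.

### 2.2 Approximations to the Hessian matrix

Let $J_i=\partial\hat y_i/\partial\theta$. For a mini-batch $S\subseteq\{1,\dots,N\}$ of size $N_2$, define

$$B(\theta,S)=\frac1{N_2}\sum_{i\in S}J_i^\top H_iJ_i .$$

The GN method takes $H_i=\nabla^2\mathcal L_i(\hat y_i)$. The NG method of [1] takes $H_i=\nabla\mathcal L_i(\hat y_i)\nabla\mathcal L_i(\hat y_i)^\top$. We consider convex losses, so $B(\theta,S)\succeq0$ in both cases. Throughout, $\mathbb P_S$ refers to a uniformly random $S$ of size $N_2$.

### 2.3 Mini-batch and damping

**Algorithm 1** (the semi-stochastic method of [1, Theorem 1]). Choose $\theta_0$, $\mu_0>0$, $\tau>0$, $0<\eta<\epsilon<\frac12$ and $0<\mathit{drop}<1<\mathit{boost}$. For $t=0,1,\dots$:

1. Draw $S_t$ uniformly, independently of the past. Set $B_t=B(\theta_t,S_t)$ and $\lambda_t=\mu_t+\tau$.
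2. Compute
$$p_t=-(B_t+\lambda_tI)^{-1}g_t,\qquad M_t=-g_t^\top p_t-\tfrac12p_t^\top B_tp_t,\qquad \rho_t=\frac{f(\theta_t)-f(\theta_t+p_t)}{M_t}.$$
3. Set $\mu_{t+1}=\mathit{boost}\cdot\mu_t$ if $\rho_t<\epsilon$, set $\mu_{t+1}=\mathit{drop}\cdot\mu_t$ if $\rho_t>1-\epsilon$, and set $\mu_{t+1}=\mu_t$ otherwise.
4. If $\rho_t\ge\eta$, accept the step: $\theta_{t+1}=\theta_t+p_t$. Otherwise $\theta_{t+1}=\theta_t$.

If $g_t=0$ we put $\rho_t=1$, so that every run is infinite. The update rule determines the constants

$$c_1=1-\frac1{\mathit{boost}},\qquad c_2=\frac1{\mathit{drop}}-1,\qquad q_*=\frac{c_1}{c_1+c_2}.$$

The values $\mathit{boost}=1.01$ and $\mathit{drop}=0.99$ used in [1] give $q_*=0.495$.

## 3 Our Innovation: using the null space of $B_t$

### 3.1 The damped gradient norm

With $g=\nabla f(\theta)$ and $B=B(\theta,S)$, define

$$\nu(\theta,S)^2=\tau\,g^\top(B+\tau I)^{-1}g=\max_{d\ne0}\frac{\tau\,(g^\top d)^2}{d^\top Bd+\tau\|d\|^2}. \tag{2}$$

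The second equality is the Cauchy-Schwarz inequality. We write $\nu_t=\nu(\theta_t,S_t)$.

Section 4 shows that the algorithm makes $\nu_t$ small. When $B$ is large, $\nu$ may be much smaller than $\|g\|$. However, any nonzero $d$ with $Bd=0$ gives $\nu\ge|g^\top d|/\|d\|$, whatever the size of $B$.

### 3.2 The spread of the features

Fix $q\in[0,1)$. For a list of vectors $Z=(z_1,\dots,z_N)$ and a unit vector $u$, let

$$\sigma(u,Z,S)=\min_{\|\alpha\|=1}\Big\|\alpha_0u+\sum_{i\in S}\alpha_iz_i\Big\|.$$

Let $\kappa(u,Z)$ be the largest number $\kappa$ with $\mathbb P_S(\sigma(u,Z,S)\ge\kappa)\ge1-q$. This is a fixed order statistic of finitely many continuous functions, so it is continuous in $(u,Z)$. The *spread* of layer $l$ is

$$\kappa^{(l)}(\theta)=\min_{\|u\|=1}\kappa\big(u,(z_1^{(l)},\dots,z_N^{(l)})\big).$$

**Lemma 1.** For every $\theta$,

$$\mathbb P_S\Big(\nu(\theta,S)\ge\max_l\ \kappa^{(l)}(\theta)\,\|g^{(l)}\|/\sqrt{m_l}\Big)\ge1-q .$$

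*Proof.* We may assume that the maximum is positive. Fix a layer $l$ that attains it. Let row $j$ be a longest row of $g^{(l)}$, and write it as $a\,u^\top$ with $\|u\|=1$ and $a\ge\|g^{(l)}\|/\sqrt{m_l}$. None of these choices depends on $S$.

Let $w$ be the projection of $u$ onto the orthogonal complement of $\{z_i^{(l)}:i\in S\}$. Then $w=u+\sum_{i\in S}\alpha_iz_i^{(l)}$ for some coefficients $\alpha_i$, so $\|w\|\ge\sigma(u,Z,S)$, where $Z$ is the feature list of layer $l$. Hence $\|w\|\ge\kappa^{(l)}(\theta)>0$ with probability at least $1-q$.

Let $d$ be the direction that equals $w^\top$ in row $j$ of $\Theta^{(l)}$ and is zero elsewhere. For $i\in S$, moving along $d$ does not change $h_i^{(l)}$, so $J_id=0$. Therefore $Bd=0$. Since $g^\top d=a\|w\|^2$, (2) gives $\nu\ge a\|w\|$. ∎

For input-connected layers, the spread is controlled by the following quantity, which depends only on the inputs and on $N_2$:

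$$\pi=\max_{u\ne0}\ \mathbb P_S\big(\text{the vectors }u\text{ and }\bar x_i,\ i\in S,\text{ are linearly dependent}\big).$$

**Lemma 2.**

(a) If $N_2<N$ and any $N_2+1$ of the inputs are affinely independent, then $\pi\le N_2/N$. For arbitrary inputs, $\pi\le N_2D/N$, where $D$ is the largest number of the $\bar x_i$ in a subspace of dimension at most $N_2$.

(b) If $\pi\le q$ and the hidden activations are bounded, then $\inf_\theta\kappa^{(l)}(\theta)>0$ for every input-connected layer $l$.

*Proof.* (a) Draw the elements of $S$ one at a time. Suppose that $u$ and the first $j-1$ vectors drawn are independent, where $j\le N_2$. Their span has dimension $j$. In the first case it contains at most $j$ of the $\bar x_i$, and $j-1$ of these have already been drawn. The next draw therefore preserves independence with probability at least $(N-j)/(N-j+1)$. The product over $j$ is $1-N_2/N$. In the second case each draw fails with probability at most $(D-j+1)/(N-j+1)\le D/N$.

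(b) For every $\theta$, the feature list lies in a fixed compact set of lists of the form $z_i=(v_i,\bar x_i)$ with $\|v_i\|\le C$. (For $l=1$ the $v_i$ are absent.) Take such a list $Z$ and a unit vector $u=(u_v,u_x)$.

If $u_x\ne0$, then $u$ and $(z_i)_{i\in S}$ are independent whenever $u_x$ and $(\bar x_i)_{i\in S}$ are. If $u_x=0$, they are independent whenever $(\bar x_i)_{i\in S}$ are. In both cases this has probability at least $1-\pi\ge1-q$, so $\kappa(u,Z)>0$. Continuity and compactness give a uniform positive lower bound. ∎

## 4 Convergence

Let $T_1$ be the set of accepted iterations, and put

$$\Delta=\frac{f(\theta_0)-\inf f}{\eta},\qquad R_t=1+\max_{k\le t}\|\theta_k\|,\qquad A_t=\sum_{k<t}\frac1{\lambda_k},\qquad \tilde A_t=\sum_{k<t}\frac1{\lambda_kR_k^2}.$$

The letter $C$ denotes positive constants that may depend on the problem, on $\theta_0$ and on the algorithm's parameters. They do not depend on $t$ or on the mini-batches drawn.

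### 4.1 General objectives

This subsection does not use the network structure.

**Assumption 1.** The function $f$ is $C^2$ and bounded below, and $B_t\succeq0$.

**Lemma 3.** Under Assumption 1, every run satisfies

$$M_t\ge\lambda_t\|p_t\|^2,\qquad M_t\ge\frac{\nu_t^2}{2\lambda_t},\qquad \sum_{t\in T_1}M_t\le\Delta. \tag{3}$$

Moreover, $R_t^2\le C(1+A_t)$, $A_t\to\infty$ and $\tilde A_t\to\infty$.

*Proof.* Since $-g_t=(B_t+\lambda_tI)p_t$,

$$M_t=\lambda_t\|p_t\|^2+\tfrac12p_t^\top B_tp_t\ge\tfrac12g_t^\top(B_t+\lambda_tI)^{-1}g_t .$$

Together with $B_t+\lambda_tI\preceq(\lambda_t/\tau)(B_t+\tau I)$, this gives the first two inequalities in (3). The third holds because an accepted step reduces $f$ by at least $\eta M_t$. By Cauchy-Schwarz,

$$R_t\le R_0+\sum_{k<t,\,k\in T_1}\|p_k\|\le R_0+\sqrt{\Delta A_t}.$$

Next, since $-g_t^\top p_t\ge M_t\ge\lambda_t\|p_t\|^2$, we have for any $\Lambda\ge0$

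$$f(\theta_t+p_t)\le f(\theta_t)+g_t^\top p_t+\Lambda\|p_t\|^2\ \text{ and }\ \lambda_t\ge2\Lambda\quad\Longrightarrow\quad\rho_t\ge\tfrac12\ \text{ and }\ \lambda_{t+1}\le\lambda_t. \tag{4}$$

Suppose that $A_t$ is bounded. Then $\lambda_t\to\infty$ and the iterates are bounded. The trial points are bounded too, because $\|p_t\|\le\|g_t\|/\tau$. By Taylor's theorem, the first condition in (4) holds for all $t$ with a single $\Lambda$. Thus $\lambda_t$ is eventually non-increasing, which is a contradiction. So $A_t\to\infty$.

Finally,

$$\tilde A_t\ge \frac1C\sum_{k<t}\frac{A_{k+1}-A_k}{1+A_k}\ge \frac1C\log(1+A_t)\to\infty.\qquad∎$$

A mini-batch that satisfies the inequality of Lemma 1 is useful only if its step is accepted. The next lemma shows that this happens often enough.

Let $\mathcal F_t$ be generated by $S_0,\dots,S_{t-1}$, so that $\theta_t$ and $\lambda_t$ are $\mathcal F_t$-measurable. Suppose that each iteration $t$ is labeled *good* or *bad* in an $\mathcal F_{t+1}$-measurable way, with

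$$\mathbb P(t\text{ is bad}\mid\mathcal F_t)\le q<q_*. \tag{5}$$

Let $T_2\subseteq T_1$ be the set of good accepted iterations, and let $\gamma=(q_*-q)/2$.

**Lemma 4.** Assume (5). For $\delta\in(0,1)$, put

$$\zeta=\frac{\log(1+\tau/\mu_0)}{\tau(c_1+c_2)}+\frac{\log(1/\delta)}{8\gamma\tau}.$$

With probability at least $1-\delta$, for all $t$,

$$\sum_{k<t,\,k\in T_2}\frac1{\lambda_k}\ge\gamma A_t-\zeta,\qquad\sum_{k<t,\,k\in T_2}\frac1{\lambda_kR_k^2}\ge\gamma\tilde A_t-\zeta. \tag{6}$$

If all iterations are good, then (6) holds on every run.

*Proof.* Let $\psi(\mu)=\tau^{-1}\log(1+\tau/\mu)>0$. For $b>0$,

$$\psi(\mu)-\psi(b\mu)=\int_1^b\frac{dy}{y(y\mu+\tau)}.$$

We have $y\mu+\tau\le y(\mu+\tau)$ for $y\ge1$, and the reverse inequality for $y\le1$. A rejected iteration $k$ multiplies $\mu_k$ by $\mathit{boost}$, so it lowers $\psi(\mu_k)$ by at least $c_1/\lambda_k$. An accepted iteration raises $\psi(\mu_k)$ by at most $c_2/\lambda_k$. Summing over $k<t$ and using $\psi(\mu_t)>0$ gives

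$$\sum_{k<t,\,k\in T_1}\frac1{\lambda_k}\ge q_*A_t-\frac{\psi(\mu_0)}{c_1+c_2}. \tag{7}$$

Let $I_k$ be the indicator that $k$ is bad, and let $\omega_k=\tau/\lambda_k\in(0,1]$. Hoeffding's lemma states that $\mathbb E e^{s(X-\mathbb EX)}\le e^{s^2/8}$ for $X\in[0,1]$. Hence

$$\mathbb E\big[e^{8\gamma\omega_k(I_k-q)}\mid\mathcal F_k\big]\le e^{8\gamma^2\omega_k^2}\le e^{8\gamma^2\omega_k}.$$

So $\exp\big(8\gamma\sum_{k<t}\omega_k(I_k-q-\gamma)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $1/\delta$ for all $t$ with probability at least $1-\delta$. On this event,

$$\sum_{k<t}\frac{I_k}{\lambda_k}\le(q+\gamma)A_t+\frac{\log(1/\delta)}{8\gamma\tau}.$$

This bound is trivial if all iterations are good. Subtracting it from (7) gives the first inequality in (6).

That inequality says that all partial sums of the sequence $(\mathbf 1_{k\in T_2}-\gamma)/\lambda_k$ are at least $-\zeta$. By summation by parts, this remains true after the terms are multiplied by the non-increasing weights $R_k^{-2}\in(0,1]$. This is the second inequality. ∎

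**Theorem 1.** Let Assumption 1 hold.

(a) Under (5), almost surely $T_2$ is infinite and $\liminf_{t\in T_2}R_t\nu_t=0$. If all iterations are good, this holds on every run, with $T_2=T_1$.

(b) On every run there are indices $k(t)\ge t$ such that $\|\theta_{k(t)}-\theta_t\|\to0$ and $\nu_{k(t)}\to0$ as $t\to\infty$.

*Proof.* (a) By Lemmas 3 and 4, and since $\delta$ is arbitrary, $\sum_{t\in T_2}1/(\lambda_tR_t^2)=\infty$ almost surely. If all iterations are good, this holds on every run. On the other hand, (3) gives

$$\sum_{t\in T_2}\frac{(R_t\nu_t)^2}{\lambda_tR_t^2}\le2\Delta .$$

The claim follows.

(b) Let $f_\infty=\lim_tf(\theta_t)$ and $e_t=\sqrt{f(\theta_t)-f_\infty}+1/(t+1)$, so that $e_t\to0$. By (a) with all iterations good, there is a first accepted iteration $k(t)\ge t$ with $\nu_{k(t)}\le e_t$.

For accepted $k$ with $t\le k<k(t)$, (3) gives $M_k\ge\nu_k\|p_k\|/\sqrt2\ge e_t\|p_k\|/\sqrt2$. These $M_k$ sum to at most $e_t^2/\eta$. Hence $\|\theta_{k(t)}-\theta_t\|\le\sqrt2\,e_t/\eta$. ∎

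Theorem 1 contains [1, Theorem 1], because under (1)

$$\|g_t\|\le\sqrt{1+\beta/\tau}\ \nu_{k(t)}+\beta_1\|\theta_{k(t)}-\theta_t\|\to0 .$$

### 4.2 Neural networks

We replace (1) by two assumptions, neither of which involves the iterates.

**Assumption 2.** The activations are $C^2$ with bounded Jacobians, and the hidden activations are bounded. The losses $\mathcal L_i$ are nonnegative, convex and $C^2$, with bounded Hessians.

**Assumption 3.** $\pi<q_*$.

Assumption 2 implies Assumption 1. It covers logistic and tanh networks with the least-squares or cross-entropy loss, where a final softmax or logistic map is counted as part of the loss. By Lemma 2(a), Assumption 3 holds for Lebesgue-almost all inputs whenever $N_2\le m_0$ and $N_2<q_*N$.

**Lemma 5.** Under Assumption 2, $\|g_t^{(l)}\|\le CR_t^{L-l}\nu_t$ for all $t$ and $l$, on every run.

*Proof.* Let $\beta_2$ bound the Hessians of the losses. Since $\mathcal L_i\ge0$, at every iterate

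$$\|\nabla\mathcal L_i(\hat y_i)\|^2\le2\beta_2\mathcal L_i(\hat y_i)\le2\beta_2Nf(\theta_0). \tag{8}$$

Hence $\|H_i\|\le C$ for both GN and NG.

The features are bounded, and $\partial\hat y_i/\partial h_i^{(l)}$ is a product of $L-l$ weight matrices and bounded Jacobians. So for a direction $d$ supported on layer $l$, we have $\|J_id\|\le CR_t^{L-l}\|d\|$ and $d^\top B_td\le CR_t^{2(L-l)}\|d\|^2$. Now apply (2) with $d$ equal to $g_t^{(l)}$ on layer $l$ and zero elsewhere. ∎

We can now prove the main result.

**Theorem 2.** Let Assumption 2 hold, and run Algorithm 1 with GN or NG matrices from any $\theta_0$.

(a) Fix $q\in[0,q_*)$. Almost surely there is a subsequence of iterations along which, for all layers $l$ simultaneously,

$$\big(R_t\,\kappa^{(l)}(\theta_t)+R_t^{\,l+1-L}\big)\,\|g_t^{(l)}\|\to0. \tag{9}$$

(b) With at most one hidden layer, $\liminf_t\|g_t\|=0$ on every run.

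(c) With two hidden layers and under Assumption 3, $\liminf_t\|g_t\|=0$ almost surely.

(d) Let the depth be arbitrary, let Assumption 3 hold, and take $q\in[\pi,q_*)$. Along the subsequence in (a), $g_t^{(l)}\to0$ for $l\in\{1,L-1,L\}$, for every input-connected layer, and for every layer with $\liminf_tR_t\kappa^{(l)}(\theta_t)>0$. In particular, if layers $2,\dots,L-2$ are input-connected, then $\liminf_t\|g_t\|=0$ almost surely.

*Proof.* Call iteration $t$ good if

$$\nu_t\ge\max_l\ \kappa^{(l)}(\theta_t)\|g_t^{(l)}\|/\sqrt{m_l}. \tag{10}$$

By Lemma 1, condition (5) holds. By (10) and Lemma 5, the left side of (9) is at most $CR_t\nu_t$ for $t\in T_2$. Theorem 1(a) now gives (a).

For (d), note that $R_t^{l+1-L}\ge1$ when $l\ge L-1$. For an input-connected layer, $R_t\kappa^{(l)}(\theta_t)$ is bounded away from zero by Lemma 2(b). So in each listed case the factor in (9) is eventually bounded away from zero. Part (c) is the case $L=3$ of (d).

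For (b), Lemma 5 gives $\|g_t\|\le CR_t\nu_t$ when $L\le2$. Apply Theorem 1(a) with all iterations good. ∎

On a run whose iterates are bounded, both bounds in (1) hold on a ball containing the run. Theorem 1(b) then gives the full limit $\|g_t\|\to0$ at any depth.

## 5 Iteration Complexity

**Theorem 3.** Let Assumptions 2 and 3 hold, and suppose that the activations have bounded second derivatives. There is a constant $C$, and for each $\delta\in(0,1)$ a number $t_\delta$, such that with probability at least $1-\delta$ the following hold for all $t\ge t_\delta$.

(a) Let $E$ consist of layer $L$ and the input-connected layers. Then

$$\min_{k<t}\ \max_{l\in E}\|g_k^{(l)}\|\le C\,t^{-1/(2L)}.$$

In particular, with one hidden layer, $\min_{k<t}\|g_k\|\le Ct^{-1/4}$.

(b) With two hidden layers, or more generally if layers $2,\dots,L-2$ are input-connected,

$$\min_{k<t}\|g_k\|\le C/\log t .$$

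*Proof.* We first bound the damping. Let $\|d\|=1$, and let dots denote derivatives along $\theta_t+sd$ for $0\le s\le1$. On this segment all weight matrices have norm at most $R_t$. Hence

$$\|\dot h^{(l)}\|\le C+R_t\|\dot v^{(l-1)}\|,\qquad\|\ddot h^{(l)}\|\le2\|\dot v^{(l-1)}\|+R_t\|\ddot v^{(l-1)}\|,$$

$$\|\dot v^{(l)}\|\le C\|\dot h^{(l)}\|,\qquad\|\ddot v^{(l)}\|\le C\big(\|\dot h^{(l)}\|^2+\|\ddot h^{(l)}\|\big).$$

Since $v^{(0)}$ is constant, induction gives $\|\dot v^{(l)}\|\le CR_t^{l-1}$ and $\|\ddot v^{(l)}\|\le CR_t^{2l-2}$.

So for $\|p\|\le1$, the change $\hat y_i(\theta_t+p)-\hat y_i(\theta_t)$ has norm at most $CR_t^{L-1}\|p\|$, and it differs from $J_ip$ by at most $CR_t^{2L-2}\|p\|^2$. Expanding $\mathcal L_i$ about $\hat y_i(\theta_t)$ and using (8), we get

$$f(\theta_t+p)\le f(\theta_t)+g_t^\top p+CR_t^{2L-2}\|p\|^2\qquad(\|p\|\le1).$$

Also $\|p_t\|\le\|g_t\|/\lambda_t\le CR_t^{L-1}/\lambda_t$. By (4), $\lambda_{t+1}\le\lambda_t$ whenever $\lambda_t$ exceeds a fixed multiple of $R_t^{2L-2}$. In all cases $\lambda_{t+1}\le\mathit{boost}\cdot\lambda_t$, and $R_t$ is non-decreasing. Induction gives $\lambda_t\le CR_t^{2L-2}$. With Lemma 3, this yields

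$$t\le CR_t^{2L-2}A_t\le C(1+A_t)^L,\qquad t\le CR_t^{2L}\tilde A_t. \tag{11}$$

Take $q=\pi$, define good iterations by (10), and work on the event where (6) holds.

(a) By (11), for $t$ beyond a deterministic threshold we have $\gamma A_t\ge2\zeta$ and $A_t\ge t^{1/L}/C$. Then (3) and (6) give some $k<t$ in $T_2$ with

$$\nu_k^2\le\frac{4\Delta}{\gamma A_t}\le Ct^{-1/L}.$$

For $l\in E$ we have $\|g_k^{(l)}\|\le C\nu_k$. This follows from Lemma 5 if $l=L$, and from (10) and Lemma 2(b) otherwise.

(b) Let $e=\min_{k<t}\|g_k\|$, and assume $e>0$. For $k<t$ in $T_2$, (10) and Lemmas 2(b) and 5 give $e\le CR_k\nu_k$. Hence (3) and (6) imply $\tilde A_t\le C(e^{-2}+\zeta)$. By Cauchy-Schwarz and (3),

$$\log\frac{R_t}{R_0}\le\sum_{k<t,\,k\in T_1}\frac{\|p_k\|}{R_k}\le\sqrt{\Delta\tilde A_t}.$$

The second inequality in (11) now gives

$$\log t\le C\big(1+\tilde A_t^{1/2}\big)\le C\big(1+e^{-1}+\sqrt\zeta\big).$$

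Once $\log t\ge2C(1+\sqrt\zeta)$, it follows that $e\le2C/\log t$. ∎

## 6 Counterexamples

We now show that the restrictions in Theorem 2 are needed. The examples use the GN method, widths $m_1=\dots=m_L=3$, no terms $U^{(l)}x$, and the loss $\mathcal L_i(\hat y)=\frac12\|\hat y\|^2$.

**Theorem 4.** Fix $L\ge3$ and any parameters of Algorithm 1. For each statement below, there are a starting point and bounded $C^\infty$ activations with bounded Jacobians for which it holds.

(a) For all inputs, all $N_2$ and all sequences of mini-batches, $\limsup_t\|g_t^{(L-1)}\|=\infty$, and $\|g_t^{(l)}\|\to\infty$ for every $2\le l\le L-2$.

(b) For $N_2=N$ and all inputs with $\sum_ix_i=0$, we have $\|g_t^{(1)}\|\to\infty$.

*Proof.* We prescribe a trajectory and then construct activations that produce it. This interpolation approach is standard in worst-case examples for trust-region methods (see, e.g., [8]).

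*Step 1: reduction to one sample.* Put $l_0=2$ in (a) and $l_0=1$ in (b), and start from $W^{(l_0)}=0$. In (a), also take $\phi^{(1)}=\tanh$ and $\Theta^{(1)}=0$. Call these parameters *frozen*. The remaining parameters are $b^{(l)}$ for $l\ge l_0$ and $W^{(l)}$ for $l>l_0$, and we call them *live*.

While the frozen parameters are zero, all samples have the same output $r$ and the same Jacobian $J$ with respect to the live parameters. In (a), the Jacobian with respect to the frozen parameters vanishes, because $W^{(2)}=0$ and $v^{(1)}=0$. In (b), it is linear in $x_i$, so it averages to zero.

In both cases the frozen block of $g_t$ and the frozen-live block of $B_t$ vanish. The frozen parameters therefore stay at zero, and the live part of the step is the unique solution of

$$J^\top(r+Jp)+\lambda_tp=0. \tag{12}$$

*Step 2: the trajectory.* Let

$$a_t=c\Big((t+1)^{-3/5}+\sum_{j\ge0}2^{-j-|t-32^j|}\Big),\qquad s_t=\sum_{k<t}a_k .$$

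By the triangle inequality in $\ell^2$, the sequence $(a_t)$ is square summable. Choose $c>0$ so that $\sum_ta_t^2\le1$. We have $a_{t+1}\le2a_t$ and $s_t\ge ct^{2/5}$. Hence

$$a_ts_t^2\to\infty,\qquad a_ts_t\ge c^22^j\ \text{ at }t=32^j. \tag{13}$$

Define the orthogonal vectors $u_t=(2,\cos s_t,\sin s_t)$ and $u_t'=(0,-\sin s_t,\cos s_t)$. Let $\theta_t$ be the point at which every live bias equals $b_t$ and every live weight matrix equals $W_t$, where

$$b_t=\sum_{k<t}a_ku_k,\qquad W_t=I+\sum_{k<t}a_ku_ku_k^\top .$$

Comparing the Riemann sum with its integral, and using $\sum_k a_k^2\le1$, gives $W_t=s_t\operatorname{diag}(4,\frac12,\frac12)+O(1)$. Since also $W_t\succeq I$, we have $\|W_t^{-1}\|\le C/(1+s_t)$.

By construction $\theta_{t+1}-\theta_t=a_tP_t$, where $P_t$ equals $u_t$ in each live bias and $u_tu_t^\top$ in each live weight matrix. The number $K=\|P_t\|^2$ does not depend on $t$.

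*Step 3: the activations.* We will arrange that $v^{(l)}=u_t$ at $\theta_t$ for $l_0\le l<L$. The pre-activation of layer $l_0$ is $b_t$, whose first coordinate is $2s_t$. In each later layer the pre-activation is then $W_tu_t+b_t$, whose first coordinate is

$$2+10s_t+2\operatorname{Re}\big(e^{\mathrm is_t}\Sigma_t\big),\qquad\Sigma_t=\sum_{k<t}a_ke^{-\mathrm is_k}.$$

Another comparison with an integral gives $|\Sigma_t|\le2+\frac12\sum_ka_k^2\le\frac52$. So from $t$ to $t+1$ this coordinate grows by at least $10a_t-5a_t-2a_t=3a_t$.

Thus, in every layer $l\ge l_0$, the first coordinate of the pre-activation grows by at least $a_t$ at step $t$. By Lemma 6 in the appendix, we may prescribe any bounded Jacobians at these points, and any bounded values whose increments are $O(a_t)$.

For $l_0\le l<L$, prescribe the value $u_t$ and the Jacobian $D_t$ given by

$$D_t^\top=\big(I+(s_t-1)u_t'u_t'^\top\big)W_t^{-1}.$$

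These matrices are bounded, and $\|u_{t+1}-u_t\|\le a_t$.

For the output layer, put $\lambda=\mu_0+\tau$, $K_1=(\lambda+K)^2+K^2$ and

$$f_t=\tfrac12(1+K_1)+\tfrac12K(\lambda+K)\sum_{k\ge t}a_k^2 .$$

Prescribe the Jacobian with rows $-u_t^\top$, $(u_t'-u_t)^\top$ and $0$, and the value

$$r_t=\Big((\lambda+K)a_t,\ \ Ka_t,\ \ \sqrt{2f_t-K_1a_t^2}\Big).$$

The radicand is at least $1$, and $a_{t+1}\le2a_t$. So the $r_t$ are bounded and $\|r_{t+1}-r_t\|=O(a_t)$. With these activations, $f(\theta_t)=f_t$.

*Step 4: verification.* Backpropagation through one layer applies the matrix $D_t^\top W_t$, which maps $u_t$ to $u_t$ and $u_t'$ to $s_tu_t'$. Hence the rows of $J$ at $\theta_t$ are $-P_t$, $Q_t-P_t$ and $0$. Here $Q_t$ equals $s_t^{L-l}u_t'$ in the live bias $b^{(l)}$ and $s_t^{L-l}u_t'u_t^\top$ in the live matrix $W^{(l)}$. In particular, $Q_t\perp P_t$.

Suppose that the algorithm is at $\theta_t$ with $\lambda_t=\lambda$. For $p=a_tP_t$ we have $Jp=(-Ka_t,-Ka_t,0)$, and therefore

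$$J^\top(r_t+Jp)=-\lambda a_tP_t=-\lambda p .$$

So $p$ solves (12). Moreover,

$$M_t=\lambda\|p\|^2+\tfrac12\|Jp\|^2=K(\lambda+K)a_t^2=2(f_t-f_{t+1}).$$

Hence $\rho_t=\frac12$. The step is accepted and the damping does not change. By induction, the algorithm follows the prescribed trajectory.

Finally, the live part of the gradient is $J^\top r_t=Ka_tQ_t-(\lambda+2K)a_tP_t$. The component of its $b^{(l)}$ block along $u_t'$ shows that

$$\|g_t^{(l)}\|\ge Ka_ts_t^{L-l}\qquad(l\ge l_0).$$

Both claims now follow from (13). ∎

### 6.1 Discussion of results

The networks in Theorem 4 satisfy Assumption 2, and in (a) the inputs can be chosen to satisfy Assumption 3. Thus layers $1$, $L-1$ and $L$ are exactly the layers of a plain feed-forward network that these assumptions control. In particular, Theorem 2(c) does not extend to three hidden layers. Part (a) with $L=3$ also shows that its $\liminf$ cannot be replaced by a limit.

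Part (b) shows that subsampling contributes to convergence. Take $L=3$ and centered inputs in general position. The exact GN method has $\|g_t\|\to\infty$. On the same network and data, and from the same starting point, every batch size with $N_2\le m_0$ and $N_2<q_*N$ gives $\liminf_t\|g_t\|=0$ almost surely.

The experiments in [1] use logistic networks with one or two hidden layers, with $N_2\le50$, $m_0\ge254$ and $N_2/N\le10^{-3}$. These architectures satisfy Assumption 2, and these batch sizes satisfy Assumption 3 with a wide margin for inputs in general position. We have not computed $\pi$ for the particular data sets used there.

## 7 Summary and Future Research Directions

We showed that the semi-stochastic LM method of Ren and Goldfarb reaches arbitrarily small gradients without any bound on the curvature matrices, the Hessian or the iterates. This holds for sigmoidal networks with up to two hidden layers, and at any depth when the middle layers are input-connected or have nondegenerate features.

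Two questions remain open. First, the activations in Theorem 4 are specially constructed, do not act componentwise, and need not have bounded second derivatives. We do not know whether deep logistic networks can fail in the same way. Second, like the theorem of [1], our results use full gradients and exact function values. An extension to the fully stochastic method would have to control the dependence between the sampled gradient and the null space of $B_t$.

## References

[1] Y. Ren and D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353.

[2] J. Martens. Deep learning via Hessian-free optimization. *ICML*, 2010.

[3] J. Kranz, D. Gallon, S. Dereich and A. Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

[4] C. Kanzow and D. Steck. Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization. arXiv:1911.04584.

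[5] M. J. D. Powell. On the global convergence of trust region algorithms for unconstrained minimization. *Math. Program.* 29, 1984.

[6] Ph. L. Toint. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. *IMA J. Numer. Anal.* 8, 1988.

[7] G. N. Grapiglia, J. Yuan and Y. Yuan. On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. *Math. Program.* 152, 2015.

[8] G. Leconte and D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[9] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202.

[10] Y. Diouane, M. L. Habiboullah, A. Khouna and D. Orban. Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238.

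[11] M. Korbit, A. D. Adeoye, A. Bemporad and M. Zanon. Exact Gauss-Newton optimization for training deep neural networks. arXiv:2405.14402.

[12] T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675.

[13] G. Zhang, J. Martens and R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. *NeurIPS*, 2019.

[14] S. Cayci. Non-asymptotic optimization and generalization bounds for stochastic Gauss-Newton in overparameterized models. arXiv:2511.03972.

[15] A. S. Bandeira, K. Scheinberg and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. arXiv:1304.2808.

[16] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. arXiv:1505.06070.

[17] S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.* 38, 2018.

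[18] E. Bergou, Y. Diouane, V. Kungurtsev and C. W. Royer. A stochastic Levenberg-Marquardt method using random models with complexity results. arXiv:1807.02176.

[19] A. R. Conn, N. I. M. Gould and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[20] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

## Appendix A: Constructing the activations

**Lemma 6.** Let $a_t>0$ with $\sum_ta_t=\infty$. Let $h_t\in\mathbb R^3$ have first coordinates $\xi_t$ with $\xi_{t+1}-\xi_t\ge a_t$. Let $y_t\in\mathbb R^3$ and $D_t\in\mathbb R^{3\times3}$ be bounded sequences with $\|y_{t+1}-y_t\|\le Ca_t$. Then there is a bounded $C^\infty$ map $\phi:\mathbb R^3\to\mathbb R^3$ with bounded Jacobian such that $\phi(h_t)=y_t$ and $D\phi(h_t)=D_t$ for all $t$.

*Proof.* Define $Y:\mathbb R\to\mathbb R^3$ as follows. To the left of $\xi_0$ it equals $y_0$. On $[\xi_t,\xi_{t+1}]$ it equals $y_t$ on the first third and $y_{t+1}$ on the last third. On the middle third it moves between these values by a rescaled copy of one fixed smooth step function. Then $Y$ is smooth, bounded and constant near each $\xi_t$. Its derivative is bounded because $\|y_{t+1}-y_t\|\le C(\xi_{t+1}-\xi_t)$.

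Choose $d_t\in(0,1]$ so that the intervals $[\xi_t-d_t,\xi_t+d_t]$ are disjoint. Let $\chi$ be a smooth function that is supported in the unit ball and equals $1$ near the origin. For $h\in\mathbb R^3$ with first coordinate $\xi$, set

$$\phi(h)=Y(\xi)+\sum_t\chi\Big(\frac{h-h_t}{d_t}\Big)D_t(h-h_t).$$

The terms of the sum have disjoint supports, and the sum is locally finite because $\xi_t\to\infty$. Each term and its Jacobian are bounded by a fixed multiple of $\|D_t\|$. Near $h_t$ we have $\phi(h)=y_t+D_t(h-h_t)$. ∎
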